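# Necessary and Sufficient Parameter Conditions for Guaranteed Convergence of an Implicit Algorithm for Maximal Monotone Operators and Pseudocontractive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the net $x_t=\theta_tSx_t+(1-\theta_t)J^B_{\lambda_t}((1-t)x_t-\lambda_tAx_t)$ in Hilbert spaces. Here $B$ is maximal monotone, $S$ is a continuous $\rho$-pseudocontraction with $0\le\rho\le1$, and $A$ is either $\alpha$-inverse strongly monotone or only monotone and $L$-Lipschitz. For each such class we determine all parameter functions that guarantee, on every solvable problem of the class, that the net is well defined for small $t$ and converges strongly to the minimum norm common solution. For constant parameters and inverse strongly monotone $A$, the exact condition is $\lambda\le4\alpha+2\alpha(1-\rho)(1-\theta)/\theta$. For monotone Lipschitz $A$, suitable parameter functions exist if and only if $\rho<1$. We also find the optimal order of the fixed point residual and give applications to equilibrium problems.

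## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $0\le\rho\le1$, we call $S:C\to C$ a *$\rho$-pseudocontraction* if
$$\|Sx-Sx'\|^2\le\|x-x'\|^2+\rho\|(I-S)x-(I-S)x'\|^2,\qquad x,x'\in C.\tag{1.1}$$
With $M=I-S$ and $\mu=(1-\rho)/2$, this inequality reads
$$\langle Mx-Mx',x-x'\rangle\ge\mu\|Mx-Mx'\|^2.\tag{1.2}$$
The cases $\rho=0$, $\rho<1$ and $\rho=1$ give the nonexpansive mappings, the strict pseudocontractions and all pseudocontractions, respectively. The fixed point set of $S$ is written $F(S)$.

A mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ax',x-x'\rangle\ge\alpha\|Ax-Ax'\|^2,\qquad x,x'\in C.\tag{1.3}$$
Such a mapping is monotone and $(1/\alpha)$-Lipschitz. A rotation of the plane by a right angle shows that the converse fails.

We always let $B$ be a maximal monotone operator on $H$ with $\operatorname{dom}B\subset C$, and we write $J^B_\lambda=(I+\lambda B)^{-1}$. The point to be approximated is the element $P_\Omega(0)$ of least norm in
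$$\Omega=F(S)\cap(A+B)^{-1}0 .$$

Implicit approximation of fixed points goes back to Browder [1]. For nonexpansive $S$, algorithms for finding a point of $\Omega$ are given in [2, 3]. Li, Liou, Li, Noor and Yao proved the following result.

**Theorem 1.1** (see [4]). *Let $S$ be a $\rho$-pseudocontraction with $\rho<1$, let $A$ be $\alpha$-inverse strongly monotone, and assume $\Omega\ne\emptyset$. If $0<\kappa<1$ and $0<\lambda<2\alpha$, then*
$$x_t=\frac{\kappa(1-\rho)}{1-\kappa\rho}Sx_t+\frac{1-\kappa}{1-\kappa\rho}J^B_\lambda\big((1-t)x_t-\lambda Ax_t\big),\qquad 0<t<1-\frac{\lambda}{2\alpha},\tag{1.4}$$
*defines a net that converges strongly to $P_\Omega(0)$ as $t\to0+$.*

Some of these hypotheses have been relaxed in related settings. Minimum norm fixed points of pseudocontractions are treated in [5, 6]. In particular, Zegeye, Shahzad and Alghamdi [6] handle a net of the form (1.4) for continuous pseudocontractions when $A=0$ and $J^B_\lambda=P_C$.

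For explicit iterations without $S$, Boţ, Csetnek and Meier [7] obtain strong convergence with $\lambda\le2\alpha$, and Boţ and Meier [8] allow variable steps bounded away from zero. The range $\lambda<4\alpha$ for relaxed forward-backward splitting is proved in [9, 10]. Vanishing steps have been used with Tikhonov regularization in the absence of (1.3) at least since Bruck [11]; see [12] for a recent penalty method. Necessary and sufficient parameter conditions are known for Browder's scheme for nonexpansive semigroups [13, 14], and sharp scale conditions for certain viscosity iterations are studied in [15].

In this paper we settle the choice of parameters in the more general net
$$x_t=\theta_tSx_t+(1-\theta_t)J^B_{\lambda_t}\big((1-t)x_t-\lambda_tAx_t\big),\tag{1.5}$$
where $\theta_t\in(0,1)$ and $\lambda_t>0$ are arbitrary functions of $t\in(0,1)$. Theorem 3.1 gives two explicit conditions that together are necessary and sufficient for convergence on a whole class of problems. It has the following consequences.

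1. The exact range in Theorem 1.1 is $0<\lambda\le2\alpha(1+1/\kappa)$. The endpoint is included, always exceeds $4\alpha$, and is unbounded as $\kappa\to0$.
2. Strictness of $S$ may be replaced by continuity. The exact range of constant steps is then $0<\lambda\le4\alpha$.
3. If $S$ is strict, $A$ need only be monotone and Lipschitz. The choice $\theta_t=\lambda_t=\sqrt t$ works without knowledge of any constant.
4. Strictness of $S$ and inverse strong monotonicity of $A$ cannot both be dropped, however the parameter functions are chosen.

Necessity always refers to a guarantee for the whole class, and an individual problem may tolerate other parameters. To our knowledge, no such characterization of (1.5) was known, even for constant parameters.

## 2. Preliminaries

Weak and strong convergence are denoted by $\rightharpoonup$ and $\to$, and $a_+=\max\{a,0\}$. We use the following facts from [16].

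- A monotone operator $T$ is maximal if and only if $I+T$ is onto.
- Every monotone operator has a maximal monotone extension.
- A maximal monotone operator has a closed convex zero set, and its graph is sequentially weakly-strongly closed.

**Lemma 2.1** (see [17]). *Let $W:C\to C$ be continuous, and suppose that $\langle Wx-Wx',x-x'\rangle\le\theta\|x-x'\|^2$ for some $\theta<1$ and all $x,x'\in C$. Then $W$ has exactly one fixed point.*

The next two lemmas are standard, and we include their short proofs.

**Lemma 2.2.** *Let $S:C\to C$ be a continuous pseudocontraction and let $\beta>0$. For each $y\in C$ there is a unique $x=R_\beta y\in C$ with $x+\beta Mx=y$. The mapping $R_\beta$ is nonexpansive, and $F(S)$ is closed and convex. If $x_n\rightharpoonup x$ and $Mx_n\to0$, then $x\in F(S)$.*

*Proof.* Apply Lemma 2.1 to $W=\theta S+(1-\theta)y$ with $\theta=\beta/(1+\beta)$. Monotonicity of $M$ makes $R_\beta$ nonexpansive, so $F(S)=F(R_\beta)$ is closed and convex. For the last claim, put $p=R_1x$. Then $0\le\langle Mx_n-Mp,x_n-p\rangle\to-\|Mp\|^2$, so $Mp=0$ and $x=p$. ∎

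**Lemma 2.3.** *If $\Phi:C\to H$ is monotone and Lipschitz, then $\Phi+B$ is maximal monotone. If $\Phi$ is also strongly monotone, then $\Phi+B$ has exactly one zero.*

*Proof.* In the strongly monotone case, $J^B_\eta(I-\eta\Phi):C\to C$ is a contraction for small $\eta>0$, and its fixed points are the zeros of $\Phi+B$. In general, apply this to $I+\Phi-f$ for each $f\in H$ to see that $I+\Phi+B$ is onto. ∎

The following inequality replaces the nonexpansivity of $I-\lambda A$. The first step of its proof is a completion of squares, of the kind behind the bound $4\alpha$ in [9, 10]. The second step allows us to reach the critical step size and to pass slightly beyond it.

**Lemma 2.4.** *Let $k\ge1$ and $\ell>0$, and let $h,u,v\in H$ satisfy $\langle u,h\rangle\ge(k-1)\|u\|^2$ and $\langle v,h\rangle\ge\frac12\|v\|^2$. Then, for every $\tau\ge0$,*
$$\langle u+2\ell v,h+u\rangle+\tau\|h+u\|^2\ge\big(k-\ell+(2k-1)\sqrt{\ell\tau}\big)\|u\|^2.\tag{2.1}$$

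*Proof.* The hypotheses give
$$\langle u+2\ell v,h+u\rangle\ge k\|u\|^2+\ell\|v\|^2+2\ell\langle u,v\rangle=(k-\ell)\|u\|^2+\ell\|u+v\|^2,\tag{2.2}$$
with equality if both hypotheses are equalities. Using (2.2) with $1/2$ in place of $\ell$, we get $\|u+v\|\,\|h+u\|\ge(k-\frac12)\|u\|^2$. Hence
$$\ell\|u+v\|^2+\tau\|h+u\|^2\ge2\sqrt{\ell\tau}\,\|u+v\|\,\|h+u\|\ge(2k-1)\sqrt{\ell\tau}\,\|u\|^2 .$$
Combining this with (2.2) proves (2.1). ∎

## 3. Main Results

Fix $\rho\in[0,1]$ and one of the following two cases, together with its constant.

- **Case I.** $A$ is $\alpha$-inverse strongly monotone. Here we put $L=1/\alpha$.
- **Case II.** $A$ is monotone and $L$-Lipschitz, where $L>0$.

A *problem* is a tuple $(H,C,S,A,B)$ as in Section 1 such that $S$ is a continuous $\rho$-pseudocontraction, $A$ belongs to the chosen case, and $\Omega\neq\emptyset$. By Lemmas 2.2 and 2.3, $\Omega$ is closed and convex. The parameter functions $(\theta_t,\lambda_t)$ are *admissible* if, for every problem, (1.5) has a unique solution $x_t\in C$ for all sufficiently small $t$, and $x_t\to P_\Omega(0)$ as $t\to0+$.

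Put
$$\beta_t=\frac{\theta_t}{1-\theta_t},\qquad k_t=1+\frac{1-\rho}{2\beta_t}.$$
In Case I, put
$$\ell_t=\frac{\lambda_t}{4\alpha},\qquad \gamma_t=\frac{\ell_t-k_t}{(2k_t-1)\sqrt{tk_t}},\qquad d_t=(k_t-\ell_t)_++k_t\sqrt{tk_t}.$$
In Case II, put
$$\gamma_t=\frac{L\lambda_t}{2\sqrt{tk_t}},\qquad d_t=k_t.$$
In both cases, let $\varepsilon_t=\sqrt{t/d_t}$.

**Theorem 3.1.** *The parameter functions $(\theta_t,\lambda_t)$ are admissible if and only if*
$$\limsup_{t\to0+}\gamma_t<1\tag{C1}$$
*and*
$$\lim_{t\to0+}\frac{\varepsilon_t}{\theta_t}=\lim_{t\to0+}\frac{\varepsilon_t}{\lambda_t}=0.\tag{C2}$$
*When these conditions hold, the following is true for $y_t=J^B_{\lambda_t}((1-t)x_t-\lambda_tAx_t)$.*

*(i) For every problem,*
$$\|x_t-y_t\|=\beta_t\|x_t-Sx_t\|=o(\varepsilon_t),\qquad \operatorname{dist}\big(0,(A+B)y_t\big)=o(\varepsilon_t+\varepsilon_t/\lambda_t).$$

*(ii) The first estimate is optimal: for every positive function $\psi$ with $\psi(t)\to0$ as $t\to0+$, some problem satisfies*
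$$\limsup_{t\to0+}\frac{\|x_t-y_t\|}{\psi(t)\varepsilon_t}=\infty .$$

From now on we often omit the subscript $t$ from the parameters. Along a sequence $t_n$, we write $\theta_n$ for $\theta_{t_n}$, and so on.

**Remark 3.2.** We record a reformulation of (1.5) and some elementary bounds. Since $(x-\theta Sx)/(1-\theta)=x+\beta Mx$, a point $x\in C$ solves (1.5) exactly when it solves
$$t(w-x)-\beta Mx-\lambda Ax\in\lambda B(x+\beta Mx)\tag{3.1}$$
with $w=0$. In particular, $y_t=x_t+\beta Mx_t$.

The class of problems is invariant under translations. Thus, for admissible parameters and any $w\in H$, inclusion (3.1) has a unique solution for small $t$, and this solution converges to $P_\Omega(w)$. We may therefore choose $w$ freely in counterexamples.

Next, $\mu/\theta\le k\le1/\theta$ and $d\le k(1+\sqrt{tk})$. Consequently
$$\frac{\varepsilon^2}{\theta^2}\ge\frac{t/\theta}{1+\sqrt{t/\theta}},$$
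so (C2) implies $t/\theta\to0$. Whenever $t/\theta\to0$, we have $tk\to0$ and, for small $t$,
$$k\sqrt{tk}\le d\le2k,\qquad \varepsilon\le t^{1/4},\qquad t/\varepsilon=\sqrt{td}\to0.\tag{3.2}$$

We divide the proof of Theorem 3.1 into four propositions. For $x,x'\in C$, write
$$h=x-x',\qquad u=\beta(Mx-Mx'),\qquad Q=\langle u+\lambda(Ax-Ax'),h+u\rangle.\tag{3.3}$$
By (1.2), $\langle u,h\rangle\ge(k-1)\|u\|^2\ge0$.

**Proposition 3.3.** *Assume (C1) and (C2). There are $\delta,t_0>0$ such that, for $t<t_0$, every problem and all $x,x'\in C$,*
$$Q+t\langle h,h+u\rangle\ge\delta t\big(\|h\|^2+\varepsilon^{-2}\|u\|^2\big),\tag{3.4}$$
$$Q\ge-2t\big(\varepsilon^{-2}\|u\|^2+\varepsilon^{-1}\|u\|\,\|h\|\big).\tag{3.5}$$
*For these $t$, equation (1.5) has a unique solution.*

*Proof.* Choose $0<\bar\gamma<c<1$ such that $\gamma_t\le\bar\gamma$ for small $t$. We take $t$ small enough that (3.2) holds as well.

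In Case II, monotonicity and the Lipschitz bound give
$$Q\ge k\|u\|^2-2\bar\gamma\sqrt{tk}\,\|h\|\,\|u\|\ge-\bar\gamma t\|h\|^2+(1-\bar\gamma)d\|u\|^2 .$$
The first inequality implies (3.5), because $\sqrt{tk}=t/\varepsilon$. The second implies (3.4), because $\langle h,h+u\rangle\ge\|h\|^2$ and $d=t/\varepsilon^2$.

In Case I, put $v=2\alpha(Ax-Ax')$. Then Lemma 2.4 applies, and $Q=\langle u+2\ell v,h+u\rangle$. The choice $\tau=0$ gives (3.5), since $\ell-k\le(2k-1)\sqrt{tk}\le2d$. The choice $\tau=c^2t$ gives
$$Q+c^2t\|h+u\|^2\ge\Gamma\|u\|^2,\qquad \Gamma=k-\ell+c(2k-1)\sqrt{\ell t}.$$
Using $2k-1\ge k$, we bound $\Gamma$ in three ranges.

- If $\ell\ge k$, then $\Gamma\ge(c-\bar\gamma)(2k-1)\sqrt{tk}\ge(c-\bar\gamma)d$.
- If $k/4\le\ell<k$, then $\Gamma\ge k-\ell+\frac c2k\sqrt{tk}\ge\frac c2d$.
- If $\ell<k/4$, then $\Gamma\ge\frac34k\ge\frac38d$.

So $\Gamma\ge c_1d$ for a constant $c_1>0$. Since $c^2\|h+u\|^2\le c\|h\|^2+\|u\|^2/(1-c)$, we obtain
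$$Q+t\langle h,h+u\rangle\ge(1-c)t\|h\|^2+\Big(c_1d-\frac t{1-c}\Big)\|u\|^2 .$$
As $t/d=\varepsilon^2\to0$, this proves (3.4) for small $t$.

To solve (1.5), define the Lipschitz mapping
$$\Phi y=tR_\beta y+(y-R_\beta y)+\lambda AR_\beta y,\qquad y\in C.$$
By (3.1) and $\operatorname{dom}B\subset C$, the solutions of (1.5) are exactly the points $R_\beta y$ with $0\in\Phi y+\lambda By$. For $x=R_\beta y$ and $x'=R_\beta y'$ we have $y-y'=h+u$. Hence (3.4) and $\varepsilon\le1$ give
$$\langle\Phi y-\Phi y',y-y'\rangle=Q+t\langle h,h+u\rangle\ge\tfrac12\delta t\|y-y'\|^2 .$$
Lemma 2.3 now gives existence and uniqueness. ∎

**Proposition 3.4.** *Under (C1) and (C2), we have $x_t\to P_\Omega(0)$ for every problem, and Theorem 3.1(i) holds.*

*Proof.* Put $u_t=\beta Mx_t=y_t-x_t$. For $z\in\Omega$, use (3.3) with $x=x_t$ and $x'=z$. Then $u=u_t$, whichever $z$ is chosen. From (3.1), the inclusion $-Az\in Bz$ and monotonicity of $B$, we get
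$$Q+t\langle x_t,y_t-z\rangle\le0.\tag{3.6}$$
Writing $x_t=h+z$ and applying (3.4), we obtain
$$\delta\big(\|x_t-z\|^2+\varepsilon^{-2}\|u_t\|^2\big)\le\langle z,z-y_t\rangle.\tag{3.7}$$
The right side is at most $\|z\|(\|x_t-z\|+\varepsilon^{-1}\|u_t\|)$. Therefore $x_t$ and $u_t/\varepsilon$ are bounded as $t\to0+$. By (C2), $\|Mx_t\|\le\|u_t\|/\theta\to0$. Moreover, (3.1) shows that
$$r_t:=Ay_t-Ax_t-\frac{tx_t+u_t}{\lambda}\in(A+B)y_t,\qquad \|r_t\|\le L\|u_t\|+\frac{t\|x_t\|+\|u_t\|}{\lambda}.\tag{3.8}$$
By (C2) and (3.2), $r_t\to0$.

Let $t_n\to0$, and pass to a subsequence with $x_{t_n}\rightharpoonup\bar x$. Then $y_{t_n}\rightharpoonup\bar x$ as well. Lemma 2.2 gives $\bar x\in F(S)$, and maximality of $A+B$ gives $0\in(A+B)\bar x$. We may thus take $z=\bar x$ in (3.7), which yields
$$x_{t_n}\to\bar x,\qquad u_{t_n}/\varepsilon_n\to0 .$$
For an arbitrary $z\in\Omega$, (3.5) and (3.6) now give
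$$\langle x_{t_n},y_{t_n}-z\rangle\le2\big(\varepsilon_n^{-2}\|u_{t_n}\|^2+\varepsilon_n^{-1}\|u_{t_n}\|\,\|x_{t_n}-z\|\big)\to0 .$$
Hence $\langle\bar x,\bar x-z\rangle\le0$ for all $z\in\Omega$, which means that $\bar x=P_\Omega(0)$.

Since $(t_n)$ was arbitrary, $x_t\to P_\Omega(0)$ and $\|u_t\|=o(\varepsilon_t)$. The remaining estimate follows from (3.8) and $t=o(\varepsilon_t)$. ∎

We turn to necessity. All examples have $C=H$, and we specify $S$ through $M=I-S$. We regard $\mathbb C$ as a real Hilbert space with $\langle a,b\rangle=\operatorname{Re}(a\bar b)$. The use of complex multiplications as extremal operators is familiar from the theory of scaled relative graphs [18].

**Proposition 3.5.** *Admissible parameters satisfy (C2).*

*Proof.* Every problem used in this proof has $\Omega=\{0\}$, so the solutions of (3.1) must tend to $0$.

*Step 1: $t/\theta\to0$.* Take $H=\mathbb R$, $M=I$, $A=B=0$ and $w=1$. The solution of (3.1) is $t/(t+\beta)$. Hence $t/\beta\to0$, and so $t/\theta=t+t/\beta\to0$. In particular, (3.2) is available.

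*Step 2: $\varepsilon/\theta\to0$.* If $\rho<1$, then (3.2) and $k\ge\mu/\theta$ give
$$\varepsilon^2/\theta^2\le\mu^{-3/2}\sqrt{t/\theta}\to0.$$

Let $\rho=1$, so that $k=1$. Take $H=\mathbb C$, $Mx=ix$, $A=0$ and $w=1$, and let $B$ be the normal cone operator of $\mathbb R$. Then $x=t(1-i\beta)/(t+\beta^2)$ solves (3.1), because $(1+i\beta)x$ is real and $t(1-x)-i\beta x$ is purely imaginary. Since $\operatorname{Re}x\to0$, we get $t/\beta^2\to0$, and hence
$$t/\theta^2\to0.\tag{3.9}$$
This finishes Step 2 in Case II, where $\varepsilon=\sqrt t$.

In Case I, suppose that $\theta_n\le K\varepsilon_n$ for some constant $K$ and some sequence $t_n\to0$. Then $\theta_n\to0$, and (3.9) gives $d_n\le K^2t_n/\theta_n^2\to0$. After discarding finitely many terms, we have $\ell_n\ge3/4$, $\beta_n<1$ and $\beta_n\le2K\varepsilon_n$. It follows that
$$(1-\ell_n)\beta_n^2+\tfrac14\beta_n^4\le(w-1)t_n,\qquad\text{where } w:=1+4K^2+4K^4.\tag{3.10}$$

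On $\mathbb C$, take $Mx=ix$ and $Ax=\alpha^{-1}i\operatorname{Im}x$. We construct $B$ so that the points $x_n=1-i\beta_n/2$ solve (3.1). Put
$$y_n=x_n+\beta_nMx_n=1+\tfrac12\beta_n^2+\tfrac i2\beta_n ,$$
and define $b_n$ by
$$\lambda_nb_n=t_n(w-x_n)-\beta_nMx_n-\lambda_nAx_n=t_n(w-1)-\tfrac12\beta_n^2+i\beta_n\big(2\ell_n-1+\tfrac12t_n\big).$$
Then $y_n\to1$. Also $b_n\to0$, since $\lambda_n=4\alpha\ell_n$ and $\ell_n\ge3/4$. A direct computation and (3.10) give
$$\lambda_n\langle b_n,y_n-1\rangle\ge\beta_n^2\big(\ell_n-\tfrac12-\tfrac14\beta_n^2\big)>0,$$
$$\lambda_n\langle b_n,y_n\rangle\ge t_n(w-1)-(1-\ell_n)\beta_n^2-\tfrac14\beta_n^4\ge0 .$$

For fixed $n$, we have $\langle b_n-b_j,y_n-y_j\rangle\to\langle b_n,y_n-1\rangle>0$ as $j\to\infty$. We can therefore choose a subsequence inductively so that $\{(0,0)\}\cup\{(y_n,b_n):n\ge1\}$ is a monotone set. Let $B$ be a maximal monotone extension of this set. Then $\Omega=\{0\}$, while $x_n$ solves (3.1) at $t_n$ and $x_n\to1$. This contradicts admissibility.

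*Step 3: $\varepsilon/\lambda\to0$.* Suppose that $\lambda_n\le K\varepsilon_n$ along some sequence $t_n\to0$. Then $\lambda_n\to0$, so in both cases $d_n\ge k_n/2$ for large $n$. Together with Step 2, this gives
$$k_n\lambda_n^2\le2K^2t_n,\qquad \lambda_n/\beta_n\to0.\tag{3.11}$$

On $\mathbb C$, take $A=0$, $By=iy$, $w=1$ and $Mx=i\phi(\operatorname{Im}x)$, where $\phi:\mathbb R\to\mathbb R$ is odd, continuous and strictly increasing. Write the solution at $t_n$ as $p_n+i\sigma_n$, and put $\nu_n=\beta_n\phi(\sigma_n)$. The real and imaginary parts of (3.1) read
$$t_n(1-p_n)=-\lambda_n(\sigma_n+\nu_n),\qquad t_n\sigma_n+\nu_n=-\lambda_np_n .$$
Since $\sigma_n$ and $\nu_n$ have the same sign, $|\nu_n|\le\lambda_n|p_n|$. For each of the two choices of $\phi$ below, $S$ is a continuous $\rho$-pseudocontraction, so admissibility forces $p_n\to0$.

If $\rho<1$, take $\phi(\sigma)=\sigma$, so that $S$ is an orthogonal projection. Then $|\sigma_n+\nu_n|=|\nu_n|/\theta_n\le k_n\lambda_n|p_n|/\mu$.

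If $\rho=1$, pass to a subsequence along which $\lambda_n$ and $\lambda_n/\beta_n$ both decrease strictly to $0$. By piecewise linear interpolation, choose $\phi$ with $\phi(\lambda_n^2)=\lambda_n/\beta_n$. For large $n$ we have $|\phi(\sigma_n)|\le\lambda_n/\beta_n$, and hence $|\sigma_n|\le\lambda_n^2$. Thus $|\sigma_n+\nu_n|\le\lambda_n(\lambda_n+|p_n|)$.

In both situations, $t_n(1-p_n)=o(k_n\lambda_n^2)=o(t_n)$ by (3.11). This is incompatible with $p_n\to0$. ∎

**Proposition 3.6.** *Admissible parameters satisfy (C1) and the conclusion of Theorem 3.1(ii).*

*Proof.* By Proposition 3.5, we may use (C2) and (3.2).

*Step 1: scalar data.* Let $0<s\le\sqrt2\,\varepsilon$. As $t\to0+$, the quantities $(k-1)s$, $(k-1)s^2$ and $s/\beta$ tend to $0$. For small $t$, define
$$u=(k-1)s^2+is\sqrt{1-(k-1)^2s^2}.\tag{3.12}$$
Then $|u|=s$, and multiplication by $u/\beta$ satisfies (1.2) with equality.

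Let $D$ be the set of $\xi\in\mathbb C$ such that multiplication by $\xi$ is an allowed mapping $A$. This set is bounded and convex, and it contains $0$. For $\xi\in D$, put
$$Q(\xi)=\langle u+\lambda\xi,1+u\rangle,\qquad q(\xi)=\langle t+u+\lambda\xi,1+u\rangle=t\big(1+(k-1)s^2\big)+Q(\xi).$$
Note that $Q(0)=ks^2>0$.

In Case II, the element $\xi^*=-iL$ of $D$ gives
$$Q(\xi^*)=ks^2-L\lambda s\sqrt{1-(k-1)^2s^2}.\tag{3.13}$$

In Case I, put $r=|1+u|=\sqrt{1+(2k-1)s^2}$ and $v=1-(1+u)/r$. Then $\operatorname{Re}v=|v|^2/2$, so $\xi^*=v/(2\alpha)$ lies in $D$. Also $|u+v|=r-1\le(k-\frac12)s^2$. The equality case of (2.2), with $h=1$, gives
$$Q(\xi^*)\le(k-\ell)s^2+\ell\big(k-\tfrac12\big)^2s^4.\tag{3.14}$$

*Step 2: assembling the data into one problem.* Let $t_n\to0$. For each $n$ choose $s_n$, $u_n$ and $\xi_n\in D$ as in Step 1, and let $q_n$ be the corresponding value of $q$. Put
$$b_n=-\frac i{\lambda_n}\operatorname{Im}\frac{t_n+u_n+\lambda_n\xi_n}{1+u_n}.$$
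Let $H$ be the real Hilbert space of square summable complex sequences. Let $M$, $A$ and $B$ be the diagonal operators with entries $u_n/\beta_n$, $\xi_n$ and $b_n$, where $B$ has its natural domain.

The operators $M$ and $A$ are bounded and satisfy the required inequalities. Since each $b_n$ is purely imaginary, $B$ is monotone and $I+B$ is onto. Finally, $0\in\Omega$. We have thus defined a problem.

Take $w=(1/n)_{n\ge1}$. At $t=t_n$, the $n$th coordinate of (3.1) is
$$\frac{t_n}n=\big(t_n+u_n+\lambda_n\xi_n+\lambda_nb_n(1+u_n)\big)x^{(n)}=\frac{q_n}{1+\bar u_n}\,x^{(n)} .$$
As $|1+\bar u_n|\ge1$, every solution at $t_n$ satisfies
$$|q_n|\,|x^{(n)}|\ge t_n/n.\tag{3.15}$$

*Step 3: necessity of (C1).* Suppose that (C1) fails. Choose $t_n\to0$ such that $\gamma_n>0$ and $\gamma_n$ tends to a limit in $[1,\infty]$. We work along this sequence.

In Case II, take $s=\varepsilon$. Then (3.13) becomes
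$$Q(\xi^*)/t=1-2\gamma\sqrt{1-(k-1)^2s^2}.$$
In Case I we have $\ell>k$, so $\varepsilon^2=k^{-1}\sqrt{t/k}$. Take $s^2=\frac2{2k-1}\sqrt{t/k}\le2\varepsilon^2$. Then (3.14) gives
$$Q(\xi^*)/t\le-2\gamma+\ell/k\le1-2\gamma\big(1-\sqrt{tk}\big).$$
In both cases, $\limsup_n q(\xi_n^*)/t_n\le0$.

If $q(\xi_n^*)\ge0$, put $\xi_n=\xi_n^*$. Otherwise, since $q(0)>0$, we can choose $\xi_n$ on the segment $[0,\xi_n^*]$ with $q(\xi_n)=0$. Then $0\le q_n/t_n\to0$. Pass to a subsequence and relabel it so that $q_n\le t_n/n^2$, and then apply Step 2. By (3.15), every solution at $t_n$ has norm at least $n$. This contradicts admissibility.

*Step 4: optimality.* We now know that (C1) holds. Take $s=\varepsilon$.

In Case II, take $\xi=0$, so that $Q(\xi)=t$. In Case I, take $\xi=\xi^*$. For small $t$, (C1) and (3.2) give $\ell\le3k$ and $\varepsilon^4\le t/k^3$. Also $(k-\ell)\varepsilon^2\le t$, so (3.14) yields $Q(\xi)\le4t$.

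In both cases $0<q(\xi)\le6t$ for small $t$, where positivity follows from (3.4) applied to the scalar data. Choose small $t_n\to0$ with $\psi(t_n)\le n^{-2}$, and apply Step 2. By (3.15), the solution $x$ at $t_n$ satisfies
$$\|\beta_nMx\|\ge|u_n|\,|x^{(n)}|\ge\frac{\varepsilon_n}{6n}\ge\frac n6\,\psi(t_n)\,\varepsilon_n .$$
Translating $w$ to the origin leaves this residual unchanged, which proves (ii). ∎

*Proof of Theorem 3.1.* Propositions 3.3 and 3.4 prove sufficiency and (i). Propositions 3.5 and 3.6 prove necessity and (ii). ∎

**Corollary 3.7.** *In Case I, let $\theta\in(0,1)$ and $\lambda>0$ be constant, and put*
$$\lambda^*=4\alpha+2\alpha(1-\rho)\frac{1-\theta}{\theta}.$$

*(a) If $\lambda\le\lambda^*$, then for every problem, (1.5) is uniquely solvable for all $t\in(0,1)$, and $x_t\to P_\Omega(0)$. The residual $\|x_t-Sx_t\|$ is $o(t^{1/2})$ if $\lambda<\lambda^*$, and $o(t^{1/4})$ if $\lambda=\lambda^*$. Both estimates are optimal in the sense of Theorem 3.1(ii).*

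*(b) If $\lambda>\lambda^*$, there is a problem in the plane, with affine $S$, $A$ and $B$, whose net is uniquely defined and constantly equal to a point outside $\Omega$.*

*Proof.* (a) We have $\lambda^*=4\alpha k$, so $\gamma_t\le0$. Moreover, $\varepsilon_t$ has order $t^{1/2}$ if $\lambda<\lambda^*$, and order $t^{1/4}$ if $\lambda=\lambda^*$. Theorem 3.1 therefore gives everything except unique solvability for all $t\in(0,1)$. For this, Lemma 2.4 yields
$$Q+t\langle h,h+u\rangle\ge(t-2\tau)\|h\|^2+\big(\sqrt{\ell\tau}-2\tau\big)\|u\|^2 .$$
Both coefficients are positive for small $\tau>0$. Hence the mapping $\Phi$ in Proposition 3.3 is strongly monotone for each $t$.

(b) Now $\ell>k$. The computation leading to (3.14) needs only $(k-1)s\le1$, and it gives $Q(\xi^*)<0$ for a small fixed $s>0$. Since $Q(0)>0$, some $\xi\in D$ has $Q(\xi)=0$. The number $b=-(u+\lambda\xi)/(\lambda(1+u))$ is then purely imaginary.

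On $\mathbb C$, let $M$, $A$ and $B$ be multiplication by $u/\beta$, $\xi$ and $b$. Then $\Omega=\{0\}$, while (3.1) reduces to $x=w$. Take $w=1$ and translate. ∎

For the net (1.4) we have $\theta=\kappa(1-\rho)/(1-\kappa\rho)$, and therefore $\lambda^*=2\alpha(1+1/\kappa)$. Thus Corollary 3.7 contains Theorem 1.1 and gives its exact range.

Theorem 3.1 also shows how far a variable step may exceed this range. For constant $\theta$ and $a\ge0$, the step $\lambda_t=\lambda^*+a\sqrt t$ is admissible if and only if $a<4\alpha(2k-1)\sqrt k$.

**Corollary 3.8.** *In Case II, the following statements hold.*

*(a) If $\rho<1$, the parameters are admissible if and only if*
$$\frac t{\theta_t}\to0,\qquad \frac{t\theta_t}{\lambda_t^2}\to0,\qquad \limsup_{t\to0+}\frac{L^2\lambda_t^2}{4tk_t}<1 .$$
*In particular, $\theta_t=\lambda_t=t^a$ with $1/3<a<1$ is admissible for all $\rho<1$ and all $L>0$.*

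*(b) If $\rho=1$, no parameter functions are admissible.*

*Proof.* If $\rho<1$, then $t\theta\le\varepsilon^2\le t\theta/\mu$, so the first two conditions are equivalent to (C2). The third is (C1). For $\theta=\lambda=t^a$, the three quotients have orders $t^{1-a}$, $t^{1-a}$ and $t^{3a-1}$.

If $\rho=1$, then $k=1$. Condition (C1) requires $\lambda_t^2=O(t)$, whereas (C2) requires $t=o(\lambda_t^2)$. ∎

## 4. Applications

We apply these results to equilibrium problems that contain a monotone mapping. Consider a bifunction $G:C\times C\to\mathbb R$ with the following properties, for all $x,y,z\in C$:

- (E1) $G(x,x)=0$;
- (E2) $G(x,y)+G(y,x)\le0$;
- (E3) $\limsup_{s\downarrow0}G(sz+(1-s)x,y)\le G(x,y)$;
- (E4) $G(x,\cdot)$ is convex and lower semicontinuous.

For $A:C\to H$, put
$$EP(G,A)=\{x\in C:\ G(x,y)+\langle Ax,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$

**Lemma 4.1** (see [2, 19]). *Assume (E1)–(E4). For $r>0$ and $x\in H$ there is a unique point $z=T_rx\in C$ such that*
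$$G(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0\quad\text{for all }y\in C.$$
*Define $B_Gx=\{v\in H:G(x,y)\ge\langle y-x,v\rangle\text{ for all }y\in C\}$ for $x\in C$, and $B_Gx=\emptyset$ otherwise. Then $B_G$ is maximal monotone and $T_r=(I+rB_G)^{-1}$.*

The definitions give $(A+B_G)^{-1}0=EP(G,A)$. Corollaries 3.7 and 3.8, with $B=B_G$, therefore yield the next two statements.

**Corollary 4.2.** *Let $G$ satisfy (E1)–(E4), let $S:C\to C$ be a continuous $\rho$-pseudocontraction with $0\le\rho\le1$, and let $A$ be $\alpha$-inverse strongly monotone. Assume $F(S)\cap EP(G,A)\ne\emptyset$. If $0<\theta<1$ and $0<r\le4\alpha+2\alpha(1-\rho)(1-\theta)/\theta$, then*
$$x_t=\theta Sx_t+(1-\theta)T_r\big((1-t)x_t-rAx_t\big),\qquad 0<t<1,$$
*defines a unique net, which converges strongly to $P_{F(S)\cap EP(G,A)}(0)$ as $t\to0+$.*

When $A=0$, every $r>0$ is allowed. This extends [4, Corollary 4.4] to continuous pseudocontractions. If also $G=0$, we recover the convergence of the implicit net in [6].

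**Corollary 4.3.** *Let $G$ satisfy (E1)–(E4), let $S:C\to C$ be a strict pseudocontraction, and let $A$ be monotone and Lipschitz. Assume $F(S)\cap EP(G,A)\ne\emptyset$. Then the equation*
$$x_t=\sqrt t\,Sx_t+(1-\sqrt t)\,T_{\sqrt t}\big((1-t)x_t-\sqrt t\,Ax_t\big)$$
*has a unique solution for all sufficiently small $t>0$, and $x_t$ converges strongly to $P_{F(S)\cap EP(G,A)}(0)$ as $t\to0+$.*
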